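\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\journal{}

\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{The minimax rate for estimating nested expectations without conditional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hironaka and Goda estimated a nested expectation from $N$ draws of the joint distribution with mean squared error $O(N^{-1/\max(2,K)})$, where $K$ is the dimension of the outer variable. They asked whether the dependence on $K$ can be removed, and whether the outer coordinates need to be independent. We show that under their assumptions the minimax mean squared error is of exact order $(N\log N\log\log N)^{-2/3}$ for every $K$. The upper bound needs neither independence nor continuous marginals. We also treat a weaker condition, that the inner expectation is Lipschitz in the marginal ranks. There the exact order is $(N\log N(\log\log N)^K)^{-2/(K+2)}$, which still improves the earlier bound for every $K$. The only moment assumption is that the conditional variance is integrable.
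\end{abstract}

\begin{highlights}
\item The mean squared error is reduced to $O((N\log N\log\log N)^{-2/3})$ in every outer dimension.
\item The outer variable may have an arbitrary unknown distribution.
\item A lower bound matches the rate, including the iterated logarithm.
\end{highlights}

\begin{keyword}
nested expectation\sep post-stratification\sep minimax rate\sep non-smooth functional
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider random vectors $X\in\R^J$ and $Y\in\R^K$ and a known function $f:\R^J\to\R$. The quantity of interest is the nested expectation
\[
 I=\E f(g(Y)),\qquad g(y)=\E[X\mid Y=y],
\]
and the data are $N$ independent copies of $(X,Y)$. With $\|\cdot\|$ the Euclidean norm, we assume throughout that for some $\alpha,\sigma>0$,
\begin{equation}\label{eq:basic}
 |f(x)-f(x')|\le\alpha\|x-x'\|,\qquad \E\|X-g(Y)\|^2\le\sigma^2 .
\end{equation}
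In applications $f$ often has a kink.

\begin{example}[value of information]
If $X$ lists the net benefits of $J$ treatments and $Y$ is the result of a study, then $f(x)=\max_jx_j$ gives the expected benefit of deciding after the study. This is the difficult term in the expected value of sample information \cite{strong2015}.
\end{example}

\begin{example}[portfolio risk]
If $g(Y)$ is the loss of a portfolio in the scenario $Y$, then $f(x)=\max(x-c,0)$ gives the expected loss in excess of $c$ \cite{hong2017}.
\end{example}

For Lipschitz $f$, nested Monte Carlo has mean squared error (MSE) $O(N^{-1/2})$ at cost $N$ \cite{rainforth2018}. Multilevel methods \cite{hironaka2020} and kernel quadrature \cite{chen2025} do better under further conditions, but all of these need access to the law of $X$ given $Y$. Joint samples suffice for sorting and binning a scalar $Y$ \cite{strong2013}, for regression \cite{strong2015,wang2024} and for kernel smoothing \cite{hong2017}. The fast rates known for the last two approaches require more regularity than we assume.

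Our starting point is the theorem of Hironaka and Goda \cite[Theorem~1]{HG}. Write $F_Y$ for the distribution function of $Y$. They assume \eqref{eq:basic}, independent outer coordinates with continuous marginals, and
\begin{equation}\tag{A}\label{A}
 \|g(y)-g(y')\|\le\beta|F_Y(y)-F_Y(y')|\quad\text{for all }y,y'.
\end{equation}
They prove that a post-stratified estimator has MSE $O(N^{-1/\max(2,K)})$, and they ask for a rate free of $K$ and for a relaxation of independence. Their later sparse grid estimator \cite{HG2} is also aimed at small $K$.

Condition \eqref{A} makes $g$ a function of the scalar $F_Y$. We therefore also consider
\begin{equation}\tag{B}\label{B}
 \|g(y)-g(y')\|\le\beta\max_{i\le K}|F_{Y_i}(y_i)-F_{Y_i}(y_i')|,
\end{equation}
which follows from \eqref{A} with $K\beta$ in place of $\beta$, and the H\"older condition
\begin{equation}\tag{C}\label{C}
 Y\in[0,1]^K,\qquad \|g(y)-g(y')\|\le\beta\|y-y'\|_\infty^\nu,\qquad 0<\nu\le1 .
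\end{equation}
Set $d=1$ under \eqref{A}, $d=K$ under \eqref{B}, and $d=K/\nu$ under \eqref{C}. We prove that in each case the minimax MSE is of exact order
\begin{equation}\label{eq:rate}
 \cE_N=\alpha^2\left(\frac{\beta^d\sigma^2}{N\log N\,(\log\log N)^d}\right)^{2/(d+2)} .
\end{equation}
The case $d=1$ answers both questions of \cite{HG}.

The closest statistical results concern the $L_1$ norm of a signal on $[0,1]$ in Gaussian white noise, which corresponds to $f(x)=|x|$. For a Lipschitz signal, Lepski, Nemirovski and Spokoiny \cite{LNS} obtained the MSE $O((N\log N)^{-2/3})$. Han, Jiao and Mukherjee \cite{HJM} proved this rate sharp on the larger Besov balls $B^1_{p,\infty}$, $p<\infty$, and expected it to be sharp on H\"older balls too. Our bound is of smaller order, although we allow any Lipschitz $f$, an arbitrary design, and unknown heteroscedastic noise with only two moments.

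We use several existing ideas. Approximating $f$ by trigonometric or algebraic polynomials, and deriving lower bounds by duality, come from \cite{LNS,cailow}. High-order Taylor corrections are developed in \cite{zhou}. Extrapolation from a Poisson sample by a logarithmic factor appears in \cite{OSW}, and duality is combined with the three-lines theorem in \cite{PW}. Products over a Poisson sample are a standard way to estimate an exponential \cite{beskos}, and sorting along a Hilbert curve is used in \cite{gerber}. The factor $\log\log N$ comes from two further arguments: a doubly exponential sequence of truncations (Lemma~\ref{lem:taylor}), and a matching construction with rare jumps on $O(\log\log N)$ scales (Lemma~\ref{lem:nostat}).

Section~\ref{sec:method} defines the estimators. Section~\ref{sec:theory} proves the upper and lower bounds, and Section~\ref{sec:discussion} compares the results with earlier ones and states their limitations.

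\section{Method}\label{sec:method}

We describe the rate-optimal estimator and then a simple variant. For the former we normalize $\alpha=\sigma=1$, by replacing $X$, $f$ and $\beta$ with $X/\sigma$, $f(\sigma\,\cdot)/(\alpha\sigma)$ and $\beta/\sigma$.

The sample will be sorted by a score $V(y)\in[0,1]$. Let $\widehat F_Y$ and $\widehat F_{Y_i}$ be the empirical distribution functions of the first $\lfloor N/2\rfloor$ observations. The Hilbert curve is a surjection $\Gamma:[0,1]\to[0,1]^K$ with $\|\Gamma(u)-\Gamma(u')\|_\infty\le4|u-u'|^{1/K}$. Let $\Gamma^{-1}(z)$ be the smallest preimage of $z$. Define $V$ and its error $\gamma$ by
\[
\begin{array}{lll}
 \text{(A)}& V(y)=\widehat F_Y(y), & \gamma(y)=|\widehat F_Y(y)-F_Y(y)|,\\[2pt]
 \text{(B)}& V(y)=\Gamma^{-1}\big((\widehat F_{Y_i}(y_i))_{i\le K}\big), & \gamma(y)=\max_i|\widehat F_{Y_i}(y_i)-F_{Y_i}(y_i)|,\\[2pt]
 \text{(C)}& V(y)=\Gamma^{-1}(y), & \gamma(y)=0 .
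\end{array}
\]
In all three cases, with $Y$ independent of those observations,
\begin{equation}\label{eq:score}
 \|g(y)-g(y')\|\le4\beta\big(|V(y)-V(y')|^{1/d}+\gamma(y)+\gamma(y')\big),\qquad \E\gamma(Y)^2\le \frac dN .
\end{equation}
The second bound follows from the variance of a binomial proportion.

For large $N$ put
\[
 L=\log N,\qquad \Omega=L/10,\qquad k=\lfloor(\log L)/4\rfloor,\qquad G=\lceil k^d\rceil .
\]
Let $m$ be the largest multiple of $G$ with $m^{1+2/d}\le\beta^2GN\Omega$, and put
\[
 \delta=4\beta m^{-1/d},\qquad b=\Big\lfloor\frac N{2m}\Big\rfloor-1,\qquad M=\Big\lfloor\frac b{2k+2}\Big\rfloor,\qquad \Lambda=\frac{Gb}4 .
\]
Write $[x]_R=x\min(1,R/\|x\|)$, so that $\|x-[x]_R\|\le\|x\|^2/R$. Fix a smooth $\chi:\R^J\to[0,1]$, supported in the open unit ball, with $\chi(z)=1$ for $\|z\|\le1/2$. For $w\in\mathbb C$, $\re\zeta>0$ and $u\in\R$, define
\[
 H(w)=\frac1{2\pi}\int_{-1}^1\chi(t,0,\dots,0)e^{tw}\,dt,\qquad \phi_\zeta(u)=1+\frac{\ii u}{1-\ii\zeta u}.
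\]
Our Fourier transform is $\widehat h(\xi)=(2\pi)^{-J}\int h(z)e^{-\ii\xi\cdot z}\,dz$.

\begin{algorithm}[post-stratification with bias correction]\label{alg:main}\upshape\mbox{}
\begin{enumerate}
\item Take $n=m(b+1)-1$ observations not used for $V$. Give each the key $(V(Y),U)$, with an independent uniform tie-breaker $U$, and sort the keys lexicographically. The observations whose ranks are multiples of $b+1$ are \emph{separators}. They divide the others into $m$ \emph{strata} of size $b$. Join consecutive strata into \emph{groups} of $G$ strata. Below, $S$ is always the group containing the stratum $Q$.

\item Let $\Delta_Q$ and $\Delta_S$ be the differences between the scores of the separators enclosing $Q$ and $S$, using $0$ and $1$ at the two ends. Put $\delta_S=\delta+12\beta\Delta_S^{1/d}/k$.

\item List each stratum in the original sampling order. Form $k+1$ batches of size $M$, with $X$-means $\bar X_{Q,0},\dots,\bar X_{Q,k}$, and put $\bar X_{S,j}=G^{-1}\sum_{Q\subset S}\bar X_{Q,j}$. Draw an independent $\Pi_Q\sim\mathrm{Poisson}(b/4)$ and select the next $\min(\Pi_Q,\lfloor b/2\rfloor)$ observations of $Q$. Let $\mathcal P_S$ be the list of selected $X$-values from all strata in $S$.

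\item With $R_j=\exp(3^j\sqrt L)$, define
\begin{align*}
 f_Q(z)&=\big(f(\bar X_{Q,0}+z)-f(\bar X_{Q,0})\big)\,\chi\big(z/(L^2\delta)\big),\\
 e_Q(\xi)&=\int_\R H(\Omega/2+\ii y)\prod_{X\in\mathcal P_S}\phi_{1/2+\ii y/\Omega}\Big(\frac{\xi\cdot[X-\bar X_{Q,0}]_{1/\delta}}{\Lambda}\Big)\,dy,\\
 T_Q(\xi)&=\sum_{l=0}^k\frac{\ii^l}{l!}\prod_{j=1}^l\xi\cdot[\bar X_{Q,j}-\bar X_{S,j}]_{R_j\delta_S},\\
 Z_Q&=\int_{\R^J}\widehat{f_Q}(\xi)\,\chi(\delta_S\xi)\,e_Q(\xi)\,T_Q(\xi)\,d\xi .
\end{align*}
\end{enumerate}
The estimator is
\[
 \widehat I=\frac1m\sum_Q\big(f(\bar X_{Q,0})+\re Z_Q\big).
\]
\end{algorithm}

\begin{remark}\upshape
The term $Z_Q$ estimates the error of $f(\bar X_{Q,0})$ one frequency at a time. The factor $e_Q$ moves the argument from $\bar X_{Q,0}$ to the true mean of the group. It does so as accurately as a sample about $\log N$ times larger would. The factor $T_Q$ then moves it to the true mean of the stratum by a Taylor expansion of degree $k$. This allows $g$ to vary within a group by $k\asymp\log\log N$ times the target error.
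\end{remark}

Under \eqref{A}, omitting the correction gives an estimator with no tuning parameters. It applies the binning of \cite{strong2013} to an estimated score.

\begin{algorithm}[post-stratification without correction]\label{alg:simple}\upshape
Let $N=m^3$ with an integer $m\ge2$. For each $i$, let $V_i$ be the proportion of indices $j\ne i$ with $Y^{(j)}\le Y^{(i)}$ in every coordinate. Sort the sample by $V_i$, breaking ties by index, and cut it into $m$ blocks of size $m^2$. With $\bar X_Q$ the $X$-mean of block $Q$, return $\widehat I_0=m^{-1}\sum_Qf(\bar X_Q)$.
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[The minimax MSE]\label{thm:main}
Fix $\alpha,\beta,\sigma>0$ and one of the conditions \eqref{A}, \eqref{B}, \eqref{C}. Let $\mathcal M$ be the class of laws of $(X,Y)$ that satisfy this condition and $\E\|X-g(Y)\|^2\le\sigma^2$. Let $\cE_N$ be as in \eqref{eq:rate}.
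\begin{enumerate}
\item[(i)] There are $C=C(J,d)$ and $N_0=N_0(J,d,\beta/\sigma)$ such that, for all $N\ge N_0$ and every $\alpha$-Lipschitz $f$, Algorithm~\ref{alg:main} satisfies
\[
 \sup_{\mathcal M}\E(\widehat I-I)^2\le C\,\cE_N .
\]
In particular, $C$ and $N_0$ do not depend on $K$ under \eqref{A}.
\item[(ii)] Let $f(x)=\alpha|x_1|$. There is $c=c(K,d)>0$ such that, for all large $N$, every possibly randomized estimator $\widetilde I$ satisfies
\[
 \sup_{\mathcal M}\E(\widetilde I-I)^2\ge c\,\cE_N .
\]
This holds even if $\mathcal M$ is restricted to laws with a joint density and with $Y$ uniform on $[0,1]^K$. Under \eqref{A} and without this restriction, $c$ can be taken to be an absolute constant.
\end{enumerate}
\end{theorem}

Under \eqref{A}, the restricted laws in (ii) satisfy every hypothesis of \cite[Theorem~1]{HG}. In the proofs we take $\alpha=\sigma=1$ and assume that $N$ is large. Each part is preceded by the lemmas it needs.

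\subsection{Upper Bound}

In this subsection $C$ depends only on $J$ and $d$. The parameters satisfy $\delta^2\le C\cE_N$ and
\[
 m=N^{\frac d{d+2}+o(1)},\qquad b,\,M=N^{\frac2{d+2}+o(1)},\qquad \delta=N^{-\frac1{d+2}+o(1)}.
\]
Since $b\ge N/(4m)$, the choice of $m$ gives the first inequality below. The second then follows from $kG=o(L)$:
\begin{equation}\label{eq:par}
 \Lambda\Omega\delta^2\ge1,\qquad 1/M\le L^2\delta^2 .
\end{equation}

Let $\cG$ be generated by the first $\lfloor N/2\rfloor$ observations, the keys of the separators, and the index sets of the strata. The keys have an atomless law, so two standard facts on order statistics apply. First, given $\cG$, the strata are independent, and the observations in $Q$ are i.i.d. Their law $P_Q$ is that of $(X,Y)$ given that its key lies between the separators of $Q$. Second, the probability $p_Q$ of this interval of keys has the $\mathrm{Beta}(b+1,n-b)$ distribution.

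Write $\E_Q$ for integration under $P_Q$, and put
\[
 \theta_Q=\E_QX,\qquad \gamma_Q=\E_Q\gamma(Y),\qquad a_Q=\E_Q\|X-\theta_S\|^2 .
\]
Here $\E_S,\theta_S,\gamma_S,a_S$ denote the averages of $\E_Q,\theta_Q,\gamma_Q,a_Q$ over $Q\subset S$. Angle brackets denote the average over all $m$ strata. Since $\sum_Q\Delta_Q=\sum_S\Delta_S=1$, concavity gives
\begin{equation}\label{eq:width}
 \av{\Delta_Q^{1/d}}\le m^{-1/d},\qquad \av{\Delta_S^{1/d}}\le2km^{-1/d},\qquad \av{\delta_S}\le7\delta .
\end{equation}

\begin{lemma}\label{lem:strata}
We have $\E\av{\gamma_Q}^2\le C/N$, $\E\av{a_Q}^2\le C$ and $\E(\av{f(\theta_Q)}-I)^2\le C\delta^2$.
\end{lemma}

\begin{proof}
The quantity $\av{\gamma_Q}$ is the conditional mean, given $\cG$, of the average of $\gamma$ over the $mb$ non-separators. That average is at most $n/(mb)\le2$ times the average over all $n$ observations. Jensen's inequality and \eqref{eq:score} give the first claim.

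For the second, note that $a_Q=\E_Q\|X-g(Y)\|^2+\E_Q\|g(Y)-\theta_S\|^2$ and $\sum_Qp_Q\E_Q\|X-g(Y)\|^2\le1$. The range of $g$ has diameter at most $\beta$. By \eqref{eq:score} and \eqref{eq:width},
\[
 \av{a_Q}\le\max_Q\frac1{mp_Q}+8\beta^2\big(km^{-1/d}+\av{\gamma_Q}\big).
\]
The last term tends to zero in $L^2$. For $j=\lceil L\rceil\le b/2$ we have
\[
 \E p_Q^{-j}=\prod_{i=0}^{j-1}\frac{n-i}{b-i}\le(4m)^j .
\]
Hence the maximum has $L^j$ norm at most $4m^{1/j}\le4e$.

For the third claim, \eqref{eq:score} and \eqref{eq:width} give
\[
 |\av{f(\theta_Q)}-\av{\E_Qf(g(Y))}|\le\av{\E_Q\|g(Y)-\theta_Q\|}\le\delta+8\beta\av{\gamma_Q}.
\]
Moreover, $\av{\E_Qf(g(Y))}$ is the conditional mean of the average of $f(g(Y))$ over the non-separators. This average is within $\beta/b$ of the average over all $n$ observations, which is within $\beta/\sqrt n$ of $I$ in $L^2$. Both $\beta/b$ and $\beta/\sqrt n$ are $o(\delta)$.
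\end{proof}

The next lemma shows that, in the mean, $e_Q$ acts as a shift followed by a narrow smoothing. It matters that the total variation of the smoothing kernel stays bounded however large the local variance is.

\begin{lemma}\label{lem:coarse}
We have $|e_Q(\xi)|\le Ce^{\Omega/2}$. Let $\cH$ be generated by $\cG$ and $\bar X_{Q,0}$, and put $z_0=\theta_S-\bar X_{Q,0}$ and $\tau^2=a_S+\|z_0\|^2$. Suppose that step 3 selects exactly $\Pi_{Q'}$ independent draws from $P_{Q'}$ for each $Q'\subset S$. Then there is a complex measure $\kappa$ on $\R^J$, determined by $\cH$, such that
\[
 \chi(\delta_S\xi)\,\E[e_Q(\xi)\mid\cH]=\int e^{\ii\xi\cdot(z_0+z)}\kappa(dz)\quad\text{for all }\xi,
\]
\[
 \kappa(\R^J)=1,\qquad |\kappa|(\R^J)\le C,\qquad \int\|z\|\,|\kappa|(dz)\le C(\delta_S+\tau^2\delta).
\]
\end{lemma}

\begin{proof}
The function $H$ is entire. Integration by parts and Fourier inversion give, for real $a$ and every $j\ge0$,
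\begin{equation}\label{eq:H}
 |H(a+\ii y)|\le C_je^{|a|}(1+|y|)^{-j},\qquad \int_\R H(a+\ii y)\,dy=1 .
\end{equation}
The number $\phi_{1/2+\ii y}(u)=(1+yu+\ii u/2)/(1+yu-\ii u/2)$ has modulus one. This proves the bound on $e_Q$.

Condition on $\cH$ and write $X'=[X-\bar X_{Q,0}]_{1/\delta}$. Then $\E_SX'=z_0+h$ with $\|h\|\le\tau^2\delta$. The list $\mathcal P_S$ is a Poisson process with intensity $(b/4)\sum_{Q'\subset S}P_{Q'}$, of total mass $\Lambda$. Therefore
\begin{equation}\label{eq:contour}
 \E[e_Q(\xi)\mid\cH]=\int_\R H(w)\exp\Big(\Lambda\,\E_S\big[\phi_{w/\Omega}(\xi\cdot X'/\Lambda)-1\big]\Big)\,dy,
\end{equation}
where $w=\Omega/2+\ii y$. For $\re\zeta>0$ and real $u$,
\[
 |\phi_\zeta(u)-1|\le\frac1{\re\zeta},\qquad \re\big(\phi_\zeta(u)-1\big)=-\frac{u^2\re\zeta}{|1-\ii\zeta u|^2}\le0 .
\]
So the exponential in \eqref{eq:contour} is holomorphic and bounded by one on $\re w>0$. By Cauchy's theorem and \eqref{eq:H}, we may take $w=1+\ii y$ in \eqref{eq:contour}, and we do so from now on.

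Define
\[
 W=\frac{X'}{\Lambda\Omega\delta_S},\qquad \Sigma=\Lambda\Omega\,\E_SWW^\top,\qquad A=(\mathrm{Id}+\Sigma)^{1/2},\qquad W'=A^{-1}W .
\]
By \eqref{eq:par}, $\|W'\|\le\|W\|\le1$ and $\operatorname{tr}\Sigma\le\tau^2\delta^2/\delta_S^2$. Also $\Lambda\Omega\,\E_S\|W'\|^2=\operatorname{tr}(\Sigma A^{-2})\le J$. Put $\eta=\delta_SA\xi$. The identity $\phi_\zeta(u)-1=\ii u-\zeta u^2/(1-\ii\zeta u)$ turns \eqref{eq:contour} into
\[
 \chi(\delta_S\xi)\,\E[e_Q(\xi)\mid\cH]=e^{\ii\xi\cdot(z_0+h)}\mu(\eta),\qquad
 \mu(\eta)=\int_\R H(w)\,\chi(A^{-1}\eta)\,e^{-\psi_w(\eta)}\,dy,
\]
where
\[
 \psi_w(\eta)=\Lambda\Omega\,\E_S\,q_w(\eta\cdot W'),\qquad q_w(u)=\frac{wu^2}{1-\ii wu}.
\]

We now bound the derivatives of $\mu$ uniformly in the law of $X$. For $u\in[-1,1]$ we have $|1-\ii wu|\le2|w|$ and $|1-\ii wu|\ge|w|\re(1/w)=1/|w|$. Consequently
\[
 \re q_w(u)=\frac{u^2}{|1-\ii wu|^2}\ge\frac{u^2}{4|w|^2},\qquad |q_w^{(j)}(u)|\le C_j|w|^{2j+2}|u|^{\max(2-j,0)} .
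\]
On the set $\|A^{-1}\eta\|\le1$ we have $|\eta\cdot W'|\le1$ and
\[
 \Lambda\Omega\,\E_S(\eta\cdot W')^2=\|\eta\|^2-\|A^{-1}\eta\|^2\ge\|\eta\|^2-1 .
\]
On this set, then, $\re\psi_w(\eta)\ge(\|\eta\|^2-1)/(4|w|^2)$, and the derivatives of $\psi_w$ of orders $1$ to $J+2$ are at most $C|w|^C(1+\|\eta\|)$. The derivatives of $\chi(A^{-1}\eta)$ are bounded because $\|A^{-1}\|\le1$. Hence all derivatives of $\chi(A^{-1}\eta)e^{-\psi_w(\eta)}$ of order at most $J+2$ have $L^1$ norm at most $C|w|^C$. By \eqref{eq:H}, those of $\mu$ have $L^1$ norm at most $C$. Thus
\[
 \mu(\eta)=\int e^{\ii\eta\cdot z}\widehat\mu(z)\,dz,\qquad |\widehat\mu(z)|\le C(1+\|z\|)^{-J-2}.
\]
Let $\kappa$ be the image of $\widehat\mu(z)\,dz$ under $z\mapsto h+\delta_SAz$. Its mass is $\mu(0)=1$. The remaining bounds follow from $\|h\|\le\tau^2\delta$ and $\delta_S\|A\|\le\delta_S+\tau\delta\le2\delta_S+\tau^2\delta$.
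\end{proof}

Call $Q$ \emph{regular} if $12\beta(\gamma_Q+\gamma_S)\le\delta$, and put $r_Q=\theta_Q-\theta_S$. For a regular stratum, \eqref{eq:score} gives
\begin{equation}\label{eq:r}
 \|r_Q\|\le4\beta(\Delta_S^{1/d}+\gamma_Q+\gamma_S)\le k\delta_S/3 .
\end{equation}
Only the average of the local variances is controlled, so the bias of $T_Q$ must be at most linear in them. We achieve this by making each truncation level much larger than the product of the previous ones.

\begin{lemma}\label{lem:taylor}
Let $\|\xi\|\le1/\delta_S$. Then $|T_Q(\xi)|\le\exp(L^{4/5})$. If $Q$ is regular, then
\[
 \Big|\E[T_Q(\xi)\mid\cG]-\sum_{l=0}^k\frac{(\ii\xi\cdot r_Q)^l}{l!}\Big|\le e^{-\sqrt L}(1+a_Q+a_S).
\]
\end{lemma}

\begin{proof}
We have $|T_Q(\xi)|\le eR_1\cdots R_k\le\exp(1+\frac32\,3^k\sqrt L)$ and $3^k\le L^{0.28}$. This gives the first claim.

Condition on $\cG$. The vectors $D_j=\bar X_{Q,j}-\bar X_{S,j}$ are independent with mean $r_Q$. By \eqref{eq:par} and \eqref{eq:r},
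\[
 \E\|D_j\|^2\le\|r_Q\|^2+2(a_Q+a_S)/M\le2L^2\delta_S^2(1+a_Q+a_S).
\]
Put $u=\xi\cdot r_Q$ and $u_j=\xi\cdot\E[D_j]_{R_j\delta_S}$. Then $|u|\le k$, $|u_j|\le R_j$ and $|u_j-u|\le2L^2(1+a_Q+a_S)/R_j$. Also
\[
 R_1\cdots R_{j-1}/R_j=\exp\big(-(3^j+3)\sqrt L/2\big)\le e^{-3\sqrt L}.
\]
For $1\le l\le k$, telescoping gives
\[
 |u_1\cdots u_l-u^l|\le\sum_{j=1}^l|u_1\cdots u_{j-1}|\,|u_j-u|\,|u|^{l-j}\le2k^kL^2e^{-3\sqrt L}(1+a_Q+a_S).
\]
Divide by $l!$, sum over $l$, and use $k^kL^2=e^{o(\sqrt L)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The function $f_Q$ is $C$-Lipschitz, is bounded by $L^2\delta$, and is supported in a ball of radius $L^2\delta$. Hence
\begin{equation}\label{eq:fhat}
 \int_{\|\xi\|\le1/\delta}|\widehat{f_Q}(\xi)|\,d\xi\le CL^{2J+2}\delta .
\end{equation}
With the first claims of Lemmas~\ref{lem:coarse} and \ref{lem:taylor}, this gives the deterministic bound
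\begin{equation}\label{eq:Z}
 |Z_Q|\le N^{1/10}\delta,
\end{equation}
whatever the length of $\mathcal P_S$. The probability that some $\Pi_Q$ exceeds $b/2$ is at most $me^{-b/12}$. By \eqref{eq:Z}, supplying the missing observations by fictitious independent draws from $P_Q$ changes $\widehat I$ by $o(\delta)$ in $L^2$. We may therefore assume the sampling scheme of Lemma~\ref{lem:coarse}.

We first bound the bias given $\cG$. Put $z_1=z_0+r_Q=\theta_Q-\bar X_{Q,0}$. By the definition of $f_Q$,
\begin{equation}\label{eq:cut}
 |f(\bar X_{Q,0})+f_Q(z_1)-f(\theta_Q)|\le\|z_1\|\mathbf 1\{\|z_1\|>L^2\delta/2\}\le\frac{2\|z_1\|^2}{L^2\delta}.
\end{equation}
The right side has conditional mean at most $2a_Q\delta$ by \eqref{eq:par}. It remains to compare $Z_Q$ with $f_Q(z_1)$.

Let $Q$ be regular, and set $\Psi(x)=\int f_Q(x+z)\kappa(dz)$. By Lemma~\ref{lem:coarse}, $\Psi$ is $C$-Lipschitz, its Fourier transform is supported in $\|\xi\|\le1/\delta_S$, and
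\[
 |\Psi(z_1)-f_Q(z_1)|\le C(\delta_S+\tau^2\delta).
\]
Given $\cG$, the function $T_Q$ is independent of $(\bar X_{Q,0},\mathcal P_S)$. Lemmas~\ref{lem:coarse} and \ref{lem:taylor}, Fourier inversion and \eqref{eq:fhat} give
\[
 \Big|\E[Z_Q\mid\cH]-\sum_{l=0}^k\frac{(r_Q\cdot\nabla)^l\Psi(z_0)}{l!}\Big|\le CL^{2J+2}e^{-\sqrt L}\delta(1+a_Q+a_S).
\]
Bernstein's inequality states that $\|(r\cdot\nabla)h\|_\infty\le\omega\|r\|\,\|h\|_\infty$ when $h$ is bounded and has spectrum in the ball of radius $\omega$. Apply it $k$ times to $(r_Q\cdot\nabla)\Psi$. By \eqref{eq:r}, the Taylor polynomial above differs from $\Psi(z_1)$ by at most
\[
 \frac{C\|r_Q\|^{k+1}}{\delta_S^k\,(k+1)!}\le C\delta_S\frac{(k/3)^{k+1}}{(k+1)!}\le C\delta_S .
\]
Since $\E[\tau^2\mid\cG]\le a_S+a_Q$, every regular stratum satisfies
\[
 |\E[Z_Q-f_Q(z_1)\mid\cG]|\le C\delta_S+C\delta(a_Q+a_S).
\]
For the other strata, $|Z_Q-f_Q(z_1)|\le2N^{1/10}\delta$ by \eqref{eq:Z}. Their proportion is at most $24\beta\av{\gamma_Q}/\delta$. Averaging over the strata and using \eqref{eq:width} and \eqref{eq:cut}, we obtain
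\[
 |\E[\widehat I\mid\cG]-\av{f(\theta_Q)}|\le C\delta(1+\av{a_Q})+48\beta N^{1/10}\av{\gamma_Q}.
\]
Lemma~\ref{lem:strata} and $\beta N^{-2/5}=o(\delta)$ now yield $\E(\E[\widehat I\mid\cG]-I)^2\le C\delta^2$.

We finish with the variance. Given $\cG$, the variables $f(\bar X_{Q,0})$ are independent with variances at most $a_Q/M$. The sums $\sum_{Q\subset S}Z_Q$ are independent across groups. By \eqref{eq:Z},
\[
 \E\operatorname{Var}(\widehat I\mid\cG)\le\frac{2\,\E\av{a_Q}}{mM}+\frac{2G}mN^{1/5}\delta^2 .
\]
This is $o(\delta^2)$, since $mM=N^{1-o(1)}$ and $m/G\ge N^{1/3-o(1)}$. Hence $\E(\widehat I-I)^2\le C\delta^2\le C\cE_N$.
\end{proof}

\subsection{Lower Bound}

We keep $L=\log N$ and put $\ell=\log L$. The other symbols of Algorithm~\ref{alg:main} are free for reuse.

We begin with an auxiliary experiment, in which a mean is the sum of a Gaussian shift and the contributions of rare jumps of several sizes. Given $R_1,\dots,R_r\ge1$ and $x=(x_0,\dots,x_r)\in\R^{r+1}$, put
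\[
 \theta(x)=\sum_{j=0}^rx_j,\qquad t(x)=1+\sum_{j=1}^rR_j|x_j| .
\]
These will be the local mean and a bound on the local variance, up to scaling. Call $x$ \emph{admissible} if $|\theta(x)|\le1$. Let $P_x$ be the joint law of the independent variables
\[
 W\sim \mathrm N(x_0,L/\ell^2),\qquad \Pi_j^\pm\sim\mathrm{Poisson}\big(\max(\pm x_j,0)/R_j\big),\quad 1\le j\le r .
\]

\begin{lemma}\label{lem:nostat}
There is an absolute constant $c_0\in(0,1)$ with the following property. For large $N$, one can choose $r$ and $R_1,\dots,R_r$ so that no real statistic $T$ with $|T|\le N$ satisfies
\begin{equation}\label{eq:stat}
 \Big|\int T\,dP_x-|\theta(x)|\Big|\le c_0\,t(x)/\ell\quad\text{for all admissible }x .
\end{equation}
\end{lemma}

\begin{proof}
All constants in this proof are absolute and independent of $c_0$. Put $h=\lceil\ell\rceil$, $r=h+1$, $B_0=N$, and
\[
 R_j=B_{j-1}^{1/3},\quad B_j=L^{12j}B_{j-1}^{1/3}\quad(1\le j\le h),\qquad R_{h+1}=L^6 .
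\]
Suppose that $T$ exists, and let $\Phi(x)=\int T\,dP_x$ for all $x\in\R^{r+1}$. Then $|\Phi|\le2t$ at admissible points. We remove the jumps one size at a time and show that $\Phi$ grows slowly at the other points too. Consider the statement
\[
 \mathcal S_j(B,q):\quad |\Phi(x)|\le B\,t(x)(2+|\theta(x)|)^q\quad\text{whenever }x_1=\dots=x_j=0 .
\]
Clearly $\mathcal S_0(N,0)$ holds. Let $D=\lceil L\rceil$. We claim that, for $B\ge1$ and integers $q\ge0$ and $n\ge q+2$,
\begin{equation}\label{eq:step}
 \mathcal S_{j-1}(B,q)\ \Longrightarrow\ \mathcal S_j\big(5\cdot6^nR_j+(4D^2)^nBR_j^{q+2-n},\ n\big).
\end{equation}

Fix $x$ with $x_1=\dots=x_j=0$, and abbreviate $R=R_j$, $t=t(x)$, $\theta=\theta(x)$ and $v=2+|\theta|$. If $v>R$, then $|\Phi(x)|\le Btv^q\le BR^{q-n}tv^n$, which suffices. So let $v\le R$. We treat $\theta\le0$. The other case is the same with negative $x_j$ and $\Pi_j^-$.

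For $\lambda\ge0$, let $\psi(\lambda)$ be the value of $\Phi$ after $x_j$ is changed to $R\lambda$. Conditioning on $\Pi_j^+$ gives $\psi(\lambda)=e^{-\lambda}\sum_ic_i\lambda^i/i!$ with $|c_i|\le N$. The $i$th Taylor coefficient of $\psi$ is thus at most $N2^i/i!$ in absolute value. For large $N$, its Taylor polynomial $\psi_D$ of degree $D$ satisfies $|\psi-\psi_D|\le1$ on $[0,1]$. By $\mathcal S_{j-1}(B,q)$,
\[
 |\psi_D|\le B(t+R^2)(v+R)^q+1\le Bt(2R)^{q+2}\quad\text{on }[0,1].
\]
Markov's inequality states that $\|p'\|_\infty\le2D^2\|p\|_\infty$ on $[0,1]$ for polynomials $p$ of degree at most $D$. Hence $|\psi_D^{(n)}|\le(2D^2)^nBt(2R)^{q+2}$ on $[0,1]$.

Interpolate $\psi_D$ at the nodes $\lambda_i=(|\theta|+i/n)/R$, $0\le i<n$. They lie in $[0,v/R]$ and correspond to admissible points, so
\[
 |\psi_D(\lambda_i)|\le2(t+Rv)+1\le5tRv .
\]
The absolute values of the Lagrange basis polynomials at $0$ sum to at most
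\[
 \sum_{i=0}^{n-1}\frac{(nv)^{n-1}}{i!\,(n-1-i)!}=\frac{(2nv)^{n-1}}{(n-1)!}\le6^nv^{n-1}.
\]
The remainder formula for Lagrange interpolation now gives
\[
 |\Phi(x)|=|\psi_D(0)|\le5\cdot6^nRtv^n+(2D^2)^nBt(2R)^{q+2}(v/R)^n .
\]
This proves \eqref{eq:step}.

Using \eqref{eq:step} with $n=q+4$, we obtain $\mathcal S_j(B_j,4j)$ for all $j\le h$. The recursion for $B_j$ gives
\[
 \log B_h\le3^{-h}L+18h\log L\le19h\log L .
\]
Apply \eqref{eq:step} once more, with $R=L^6$, $q=4h$ and $n=20h$. Then
\[
 (4D^2)^nB_hR^{q+2-n}\le L^{60h+19h+6(2-16h)}\le1 .
\]
Writing $\Phi_0(u)=\Phi(u,0,\dots,0)$, we have shown that
\begin{equation}\label{eq:growth}
 |\Phi_0(u)|\le e^{C\ell}(2+|u|)^{20h}\quad\text{for all }u\in\R .
\end{equation}

The function $\Phi_0$ is a Gaussian convolution of a function bounded by $N$. It is therefore entire, with $|\Phi_0(u+\ii y)|\le N\exp(\ell^2y^2/(2L))$. It follows that $\Phi_0(z)/(z+2\ii)^{20h}$ is bounded by $e^{3L/2}$ on the strip $0\le\operatorname{Im}z\le L/\ell$. By \eqref{eq:growth}, it is bounded by $e^{C\ell}$ on the real line. Hadamard's three-lines theorem bounds it by $e^{C\ell}e^{(3L/2)(2\ell/L)}$ for $0\le\operatorname{Im}z\le2$. Since $\Phi_0(\bar z)=\overline{\Phi_0(z)}$, we get $|\Phi_0|\le e^{C'\ell}$ on the disc $|z|\le2$.

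By Cauchy's estimates, a Taylor polynomial of $\Phi_0$ of degree at most $C''\ell$ is within $e^{-\ell}$ of $\Phi_0$ on $[-1,1]$. By \eqref{eq:stat}, it is within $c_0/\ell+e^{-\ell}$ of $|u|$ there. Bernstein's theorem \cite{bernstein} states that every polynomial of degree at most $n$, $n\ge1$, has uniform distance at least $c/n$ from $|u|$ on $[-1,1]$. This is a contradiction when $c_0$ is small and $N$ is large.
\end{proof}

\begin{lemma}\label{lem:priors}
There are finitely supported probability measures $\pi_0,\pi_1$ on the admissible points such that
\[
 \int t\,d\pi_i\le2\quad(i=0,1),\qquad \int|\theta|\,d\pi_1-\int|\theta|\,d\pi_0\ge c_0/\ell,
\]
and the two mixtures $\int P_x\,\pi_i(dx)$ are within $1/N$ in total variation.
\end{lemma}

\begin{proof}
The laws $P_x$ have densities with respect to a common $\sigma$-finite measure. The set $\{|T|\le N\}$ is weak-$*$ compact in $L^\infty$, and each constraint in \eqref{eq:stat} is weak-$*$ closed. By Lemma~\ref{lem:nostat}, the constraints at finitely many admissible points $x^1,\dots,x^q$ are already incompatible. So the vector $(|\theta(x^i)|)_i$ lies outside the compact convex set
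\[
 \Big\{\Big(\int T\,dP_{x^i}+e_i\Big)_i:\ |T|\le N,\ |e_i|\le c_0t(x^i)/\ell\Big\}.
\]
Strict separation gives a nonzero signed measure $\pi$ on these points with
\[
 \int|\theta|\,d\pi>N\Big\|\int P_x\,\pi(dx)\Big\|_1+\frac{c_0}\ell\int t\,d|\pi| .
\]
Scale $\pi$ so that $\int t\,d|\pi|=1$. Then $|\pi|$ has mass at most one, and the left side is at most one. Hence $\|\int P_x\,\pi(dx)\|_1\le1/N$, and in particular $|\int d\pi|\le1/N$. Obtain $\pi_1$ and $\pi_0$ from the positive and negative parts of $\pi$ by placing the missing mass at $x=0$. Since $\theta(0)=0$ and $t(0)=1$, the two displayed claims hold. The mixtures are within $2/N$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Constants may now depend on $K$ and $d$. Let $Y$ be uniform on $[0,1]^K$. Under \eqref{A}, put $U=F_Y(Y)$ and $s=1$. This $U$ has density $(-\log u)^{K-1}/(K-1)!$. Otherwise put $U=Y$ and $s=K$. Set $\nu=1$ under \eqref{A} and \eqref{B}, so that $d=s/\nu$ in all cases. The density of $U$ lies between two positive constants on $[1/4,1/2]^s$.

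Divide this cube into $m$ congruent cubes $Q$, with centers $u_Q$ and side $m^{-1/s}/4$. Put
\[
 \varphi_Q(u)=\max(1-8m^{1/s}\|u-u_Q\|_\infty,0),\qquad a=\beta m^{-1/d}/8,\qquad \sigma_0^2=1/40 .
\]
Fix $C_0$ with $\Pr(U\in Q)\le C_0/(2m)$ for all $m$ and $Q$. Let $m$ be the smallest $s$th power such that
\begin{equation}\label{eq:info}
 \frac{C_0N}m\cdot\frac{a^2}{\sigma_0^2}\le\frac{\ell^2}L .
\end{equation}
Then $m^{1+2/d}\asymp\beta^2NL/\ell^2$, so $m=N^{d/(d+2)+o(1)}$ and $(a/\ell)^2\asymp\cE_N$.

Assign an admissible point $x^Q$ to each cube. Given $Y$ with $U\in Q$, let
\[
 X_1=a\varphi_Q(U)x_0^Q+\sigma_0Z+\sum_{j=1}^r\operatorname{sgn}(x_j^Q)\frac{\sigma_0^2R_j}a\,\Xi_j,
\]
where $Z\sim\mathrm N(0,1)$ and $\Xi_j\sim\mathrm{Poisson}\big(a^2\varphi_Q(U)|x_j^Q|/(\sigma_0^2R_j)\big)$ are independent. Outside the cubes let $X_1=\sigma_0Z$. Let the other coordinates of $X$ be independent $\mathrm N(0,1/(2J))$ variables. This law has a joint density, and
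\[
 \E[X_1\mid Y]=a\sum_Q\theta(x^Q)\varphi_Q(U),\qquad \operatorname{Var}(X_1\mid Y)\le\sigma_0^2\,t(x^Q)\ \text{ on }\{U\in Q\}.
\]
Between values of $U$ at sup-distance $\rho$, the conditional mean changes by at most $2a\min(1,4m^{1/s}\rho)\le\beta\rho^\nu$. So the relevant condition \eqref{A}, \eqref{B} or \eqref{C} holds.

Under hypothesis $i\in\{0,1\}$, draw the points $x^Q$ independently from $\pi_i$. The prior mean of $\E\operatorname{Var}(X_1\mid Y)$ is at most $2\sigma_0^2=1/20$. With prior probability at least $9/10$ this quantity is at most $1/2$, and then the law belongs to $\mathcal M$. Furthermore,
\[
 I=a\sum_Q|\theta(x^Q)|\,\E\varphi_Q(U),\qquad \E\varphi_Q(U)\asymp1/m .
\]
The prior means of $I$ under the two hypotheses therefore differ by some $4\epsilon\ge ca/\ell$. The prior standard deviations are $O(a/\sqrt m)=o(\epsilon)$.

Next we show that the hypotheses cannot be distinguished. The law of the $Y$-sample is the same under both. By Chernoff's bound, with probability $1-o(1)$ every cube contains at most $C_0N/m$ sample points. Fix such a $Y$-sample and a cube $Q$, and let $\varphi$ be the vector of values of $\varphi_Q$ at its points. The $X$-values in $Q$ can be simulated from one draw of $P_{x^Q}$, without knowing $x^Q$, as follows.
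\begin{itemize}
\item For the Gaussian parts, add to $a\varphi W$ an independent centered Gaussian vector with covariance $\sigma_0^2\mathrm{Id}-a^2(L/\ell^2)\varphi\varphi^\top$. This matrix is positive semidefinite by \eqref{eq:info}.
\item For the jumps, assign each of the $\Pi_j^\pm$ counts, with its sign, to the $p$th point with probability $a^2\varphi_p/\sigma_0^2$, and otherwise discard it. These probabilities sum to at most $\ell^2/L\le1$ by \eqref{eq:info}.
\end{itemize}
By Lemma~\ref{lem:priors}, the laws of the data under the two hypotheses are within $m/N+o(1)=o(1)$ in total variation.

Suppose that $\widetilde I$ has MSE at most $\epsilon^2/10$ at each of the constructed laws that lie in $\mathcal M$. Test the hypotheses by comparing $\widetilde I$ with the midpoint of the two prior means. An error requires that the law is outside $\mathcal M$, or that $I$ is at least $\epsilon$ from its prior mean, or that $|\widetilde I-I|\ge\epsilon$. Each error probability is thus at most $1/5+o(1)$. This is impossible, because the two must sum to at least $1-o(1)$. Hence the maximal MSE exceeds $\epsilon^2/10\ge c\,\cE_N$.

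Finally, under \eqref{A} we may take $Y=(U,\dots,U)$ with $U$ uniform on $[0,1]$. Then $F_Y(Y)=U$, and the same proof has absolute constants.
\end{proof}

\subsection{A Bound with Explicit Constants}

The polynomial part of the rate is already attained by Algorithm~\ref{alg:simple}, with a constant free of both dimensions.

\begin{theorem}\label{thm:simple}
Under \eqref{eq:basic} and \eqref{A}, for all $J$ and $K$ and all $N=m^3\ge8$,
\[
 \E(\widehat I_0-I)^2\le\alpha^2(\sigma+2\beta)^2N^{-2/3}.
\]
\end{theorem}

\begin{proof}
Put $g_i=g(Y^{(i)})$, and let $\bar g_Q$ be the mean of the $g_i$ in block $Q$. We bound three differences in $L^2$.

The blocks depend only on the $Y$-sample. Conditional independence gives $\E\,m^{-1}\sum_Q\|\bar X_Q-\bar g_Q\|^2\le\sigma^2/m^2$. So $\widehat I_0$ is within $\alpha\sigma/m$ of $m^{-1}\sum_Qf(\bar g_Q)$.

Let $\gamma_i=|V_i-F_Y(Y^{(i)})|$, so that $\E\gamma_i^2\le1/(4(N-1))\le1/(4m^2)$. By \eqref{A}, $\|g_i-g_j\|\le\beta(|V_i-V_j|+\gamma_i+\gamma_j)$. The average of $|V_i-V_j|$ over all pairs in a block is at most half the range of its scores, and these ranges sum to at most one. Hence
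\[
 \Big|\frac1m\sum_Qf(\bar g_Q)-\frac1N\sum_if(g_i)\Big|\le\alpha\beta\Big(\frac1{2m}+\frac2N\sum_i\gamma_i\Big),
\]
and the right side has $L^2$ norm at most $3\alpha\beta/(2m)$.

Lastly, $f(g(Y))$ takes values in an interval of length $\alpha\beta$. So $N^{-1}\sum_if(g_i)$ is within $\alpha\beta/(2\sqrt N)\le\alpha\beta/(2m)$ of $I$. Adding the three bounds proves the claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

We first compare with \cite{HG}. Under the hypotheses of that paper, Theorem~\ref{thm:main} replaces $N^{-1/\max(2,K)}$ by $(N\log N\log\log N)^{-2/3}$ and shows that only the constant can be improved further. The dependence on $\alpha$, $\beta$ and $\sigma$ is also asymptotically sharp. The absence of $K$ is due to the form of \eqref{A}. Under the weaker condition \eqref{B}, the lower bound rules out an exponent free of $K$. Even there, the exponent $2/(K+2)$ exceeds $1/\max(2,K)$ unless $K=2$, in which case the logarithmic factors give the improvement.

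Next we compare with the estimation of the $L_1$ norm. The class \eqref{C} with $K=1$ contains Gaussian regression with a uniform design. For $\nu\le1$, our MSE is smaller than the rate $(N\log N)^{-2\nu/(2\nu+1)}$ of \cite{LNS,HJM} by the factor $(\log\log N)^{2/(2\nu+1)}$. The gain rests on the pointwise bound \eqref{eq:r}, which is unavailable on the Besov balls where \cite{HJM} prove their lower bound. Our own lower bound uses heavy-tailed noise and makes no claim about the Gaussian submodel.

Finally, the results are theoretical, and we report no numerical experiments. Algorithm~\ref{alg:main} uses the bounds $\beta$ and $\sigma$, its constant depends on $J$, and our threshold $N_0$ is far beyond practical sample sizes. Its role is to identify the best possible rate. Algorithm~\ref{alg:simple} has none of these drawbacks and loses only the logarithmic factors under \eqref{A}. We have not treated smoothness above one or the optimal dependence on $J$.

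\end{document}
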